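# Optimistic Policy Optimization with Unmodeled Baseline Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based policy optimization attains $\widetilde O(\sqrt T)$ regret in $T$ steps when the transition density lies in a ball of a reproducing kernel Hilbert space with exponentially decaying eigenvalues. Its policy update, however, responds only to differences between actions. We ask what remains of this guarantee when only those differences are modeled, so that the transitions may contain an arbitrary unknown baseline that does not depend on the action. In linear contextual bandits, such a baseline leaves the $\sqrt T$ rate intact. We show that, for every fixed horizon $H\ge4$, the minimax regret in the worst case over these kernel classes is $\widetilde\Theta(T^{2/3})$. The lower bound holds with a fixed reward and known action effects. The upper bound allows adaptive adversarial rewards with full information and is polynomial in $H$.

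For general classes, a small eluder dimension no longer implies learnability. For $H\geq 4$, a finite class of transition densities with an action-independent member admits sublinear regret if and only if its action effects are uniformly integrable. For known effects bounded in $L^q$ with $q>1$, the worst-case regret exponent is exactly $(2q-1)/(3q-2)$.

## 1 Introduction

The paper *Optimistic Policy Optimization with General Function Approximations*, cited below as [OPO], combines a softmax policy update with optimistic policy evaluation. It proves a $\sqrt T$ regret bound for model classes of small eluder dimension and covering number, including kernel classes and overparameterized neural networks. Each of these results assumes that the class contains the entire transition kernel.

This assumption appears stronger than the method needs, since a softmax update is unchanged when a function of the state is added to the $Q$-function. It is also demanding in dynamic treatment, an application named in [OPO], where the effect of a treatment may be much simpler than the natural course of the disease. Can the part of the dynamics that is common to all actions be left unmodeled? With such a baseline, the transition kernels and value functions no longer belong to any class of bounded complexity.

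We determine how far the results of [OPO] extend in this direction.

- **The $\sqrt T$ rate does not extend.** For a rank-one kernel, every algorithm has regret $\Omega(T^{2/3})$, even if it knows the reward and the effect of every action.
- **The kernel and neural classes remain learnable.** An optimistic policy optimization algorithm has regret $\widetilde O(T^{2/3})$ under every baseline.
- **The general theorem has no extension in terms of eluder dimension and covering number.** A class with two elements can force linear regret. For finite classes, we identify uniform integrability as the missing condition.

For known bounded effects, our worst-case bounds match up to constants in the number of episodes, the number of actions, and the size of the effects. They do not match in $H$.

The closest earlier work concerns contextual bandits with an unmodeled reward baseline, where Greenewald et al. (2017) and Krishnamurthy et al. (2018) obtain $\widetilde O(\sqrt T)$ regret. There the advantage of an action lies in a known linear class. Here it is the integral of the action effect against an unrestricted value function. Murphy (2003) and Robins (2004) model advantages directly to estimate treatment regimes, and Alharbi et al. (2023) study partially known dynamics on finite state spaces. Existing regret bounds for linear mixture, kernel, and general classes model the whole transition kernel or the value functions (Cai et al., 2019; Ayoub et al., 2020; He et al., 2021; Hu & Simchi-Levi, 2026). The same holds for the decision-estimation bounds for adversarial rewards of Liu et al. (2025a; 2025b). To our knowledge, no regret guarantee was known for the model studied here.

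We borrow several techniques. The policy update is that of Even-Dar et al. (2009), and cancelling a baseline by randomizing the action comes from the bandit papers above. Paying for estimation variance with a bonus follows Luo et al. (2021), and giving uncertain states the maximal value follows Brafman & Tennenholtz (2002). Our main lower bound combines the method of Assouad (1983) with a hidden fine-scale correlation between a density and a regression function, as in Robins & Ritov (1997). The linear lower bound uses the extraction of disjoint sets due to Kadec & Pełczyński (1962) and Rosenthal (1970).

### 1.1 Notations

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Total variation distance and Kullback–Leibler divergence are denoted by $\mathrm{TV}$ and $D_{\rm KL}$. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise. Exponents involving $q=\infty$ are read as limits.

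## 2 Preliminaries

### 2.1 Episodic Learning with Adversarial Rewards

The state space $\mathcal S$ is a standard Borel space with a reference measure $\nu$ satisfying $\nu(\mathcal S)\le1$. The action set $\mathcal A$ is finite and has at least two elements. Each of $K$ episodes starts at a fixed state $s_1$ and lasts $H$ steps, so $T=KH$. The transition kernel $\mathbb P_h$ at step $h$ is unknown and does not change between episodes.

Before episode $k$, an adversary chooses rewards $r_h^k:\mathcal S\times\mathcal A\to[0,1]$, possibly using the past. The learner executes a Markov policy $\pi^k$, observes the trajectory, and then observes all of $r^k$. Let $V^{\pi,r}$ be the expected total reward of $\pi$ under $r$. We define

$$\mathrm{Regret}(T)=\sup_\pi\sum_{k=1}^K\big(V^{\pi,r^k}-V^{\pi^k,r^k}\big).$$

The symbol $\mathbb E_\pi$ averages over a fresh trajectory of $\pi$, with all data held fixed.

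### 2.2 Unmodeled Baselines

Let $\mathcal P$ be a known class of functions $P(y\,|\,s,a)$ that are $\nu$-integrable in $y$. We assume that for every $h$,

$$\mathbb P_h(\mathrm dy\,|\,s,a)=P_h(y\,|\,s,a)\,\nu(\mathrm dy)+B_h(\mathrm dy\,|\,s),\qquad P_h\in\mathcal P. \tag{2.1}$$

The *baseline* $B_h$ is any signed kernel for which $\mathbb P_h$ is a probability kernel. The setting of [OPO] is $B_h=0$. We write $\mathfrak R(\mathcal P,K)$ for the minimax expected regret over all environments of the form (2.1).

For a triple $u=(s,a,a')$, the *action effect* under $P$ is

$$f_P(u,y)=P(y\,|\,s,a)-P(y\,|\,s,a').$$

Our algorithm uses the following description of $\mathcal P$, which we verify for each class in Section 4.

**Condition 2.1.** There are known measurable maps $\psi(u,y)\in\mathbb R^d$ and $F(u,y)\ge0$ and a number $\epsilon\ge0$ with the following property. For each $P\in\mathcal P$, some $c_P\in\mathbb R^d$ satisfies, for all $(u,y)$,

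$$|f_P(u,y)-c_P^\top\psi(u,y)|\le\epsilon,\qquad |f_P(u,y)|\le F(u,y).$$

We measure the tail of the envelope $F$ by

$$\omega(\Lambda)=\sup_u\int\big(F(u,y)-\Lambda\big)_+\,\nu(\mathrm dy).$$

## 3 Algorithm

**Framework:** The algorithm has a batch parameter $n$ and a stepsize $\alpha$. Set $M=2H$, $N=3nH$, and $J=\lfloor K/N\rfloor$. In round $t\in[J]$, the algorithm executes one policy $\pi^t$ for $N$ episodes. Let $\bar r^t$ be the average reward function of that round, and let $\bar r^0=0$. The trajectories of round $t$ are used to evaluate $\bar r^{t-1}$, which the adversary fixed before seeing them.

**Policy Improvement:** The policy $\pi^1$ is uniform. At the end of round $t$, we set

$$\pi_h^{t+1}(a\,|\,s)\propto\pi_h^t(a\,|\,s)\exp\{\alpha G_h^t(s,a)\}, \tag{3.1}$$

where $G_h^t$ is the optimistic advantage estimate constructed next.

**Policy Evaluation:** We drop the index $t$ and write $r=\bar r^{t-1}$. Split the round into $H$ groups of $3n$ episodes, with group $h$ assigned to step $h$.

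In episode $i$ of group $h$, let $s_i$ and $y_i$ be the states at steps $h$ and $h+1$. Draw a second action from $\pi_h(\cdot\,|\,s_i)$ and a fair sign $\sigma_i$, independently. Order the two actions as $(a_i,a_i')$, with the executed action first if $\sigma_i=1$ and second otherwise. Then $u_i=(s_i,a_i,a_i')$ is independent of $\sigma_i$. For every bounded function $\varphi$,

$$\mathbb E[2\sigma_i\varphi(y_i)\,|\,u_i]=\int\varphi(y)f_{P_h}(u_i,y)\,\nu(\mathrm dy), \tag{3.2}$$

so the baseline cancels.

To transfer (3.2) to an unvisited triple $u$, we express its effect through those of the visited triples, separately for each next state $y$. For a list $U$ of triples, define

$$\ell(u,y\,|\,U)=\min\Big\{1,\ \inf\Big\{\|g\|_2^2:\sum_{u_i\in U}g_i\psi(u_i,y)=\psi(u,y)\Big\}\Big\},$$

where $\inf\emptyset=\infty$. Let $g(u,y\,|\,U)$ be the minimizer if $\ell<1$, and zero otherwise. Note that $\|g\|_2^2\le\ell$, and that $\ell$ cannot increase when $U$ is enlarged.

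Take $U^1=(u_1,\dots,u_n)$ and $U^2=(u_{n+1},\dots,u_{2n})$, and let $U$ be their concatenation. Below, $u=(s,a,a')$ and $\mathbb E_{a'}$ averages over $a'\sim\pi_h(\cdot\,|\,s)$. We define a bias bound, a variance estimate, an uncertainty, and a bonus:

$$
\begin{aligned}
e_h(s,a)&=M\,\mathbb E_{a'}\Big[2\epsilon\sqrt K+\int F(u,y)\,\ell(u,y\,|\,U)\,\nu(\mathrm dy)\Big],\\
\widehat v_h(s,a)&=\mathbb E_{a'}\sum_{i=2n+1}^{3n}\big[\ell(u,y_i\,|\,U^1)+\ell(u,y_i\,|\,U^2)\big],\\
\Gamma_h(s,a)&=e_h(s,a)+24\alpha M^2\,\widehat v_h(s,a),\\
b_h(s)&=2\sum_a\pi_h(a\,|\,s)\min\{\Gamma_h(s,a),M\}.
\end{aligned}\tag{3.3}
$$

Along any trajectory, define the optimistic return by $Y_{H+1}=0$ and

$$Y_h=\begin{cases}2(H-h+1),& b_h(s_h)>1,\\ r_h(s_h,a_h)+b_h(s_h)+Y_{h+1},&b_h(s_h)\le1.\end{cases} \tag{3.4}$$

Thus $0\le Y_h\le2(H-h+1)\le M$. Let $Y^i_{h+1}$ be the return from step $h+1$ in episode $i$ of group $h$. We set

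$$\widehat A_h(s,a)=r_h(s,a)-\mathbb E_{a'}r_h(s,a')+\sum_{i=1}^{2n}Z_i,\qquad Z_i=2\sigma_iY^i_{h+1}\,\mathbb E_{a'}g_i(u,y_i\,|\,U), \tag{3.5}$$

and

$$G_h(s,a)=\begin{cases}0,&b_h(s)>1,\\ M,&b_h(s)\le1,\ \Gamma_h(s,a)>M,\\ \widehat A_h(s,a)+\Gamma_h(s,a),&\text{otherwise.}\end{cases} \tag{3.6}$$

**Implementation:** Algorithm 1 collects these steps. It estimates neither $P_h$ nor $B_h$. Our guarantees are statistical, and we make no claim about running time.

---

**Algorithm 1** Optimistic Policy Optimization with Unmodeled Baselines

1. Let $\pi^1$ be uniform and $\bar r^0=0$.
2. **For** $t=1,\dots,J$:
   - Execute $\pi^t$ for $N$ episodes and record $\bar r^t$.
   - Compute the bonuses (3.3) for all steps.
   - Compute $G^t$ by (3.4)–(3.6) with reward $\bar r^{t-1}$. *(policy evaluation)*
   - Compute $\pi^{t+1}$ by (3.1). *(policy improvement)*
3. Act arbitrarily in the remaining episodes.

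---

## 4 Theory

We treat kernel classes in Section 4.1 and neural classes in Section 4.2. Section 4.3 treats general classes and proves the bound from which all our upper bounds follow.

**Theorem 4.1** (Informal Version of Theorems 4.3, 4.4, and 4.6)**.** Fix $H\ge4$. Under (2.1), the minimax regret in the worst case over the kernel classes of [OPO] is $\widetilde\Theta(T^{2/3})$. For general classes, it can be $\Theta(T)$ even when $|\mathcal P|=2$.

### 4.1 Kernel Function Approximations

Let $\mathcal K(x,x')=\sum_j\lambda_j\phi_j(x)\phi_j(x')$ be a kernel on a set containing $\mathcal S\times\mathcal A\times\mathcal S$, where the $\phi_j$ are orthonormal. We use only this expansion and do not require continuity. Let $\mathcal H_R$ be the ball of radius $R\ge2$ in its reproducing kernel Hilbert space. The regularity conditions are those of [OPO].

**Assumption 4.2.** The quantities $|\mathcal K|$, $|\phi_j|$, and $\lambda_j$ are at most $1$. Moreover, $\lambda_j\le C_1\exp(-C_2j^\gamma)$ for some $C_1,C_2>0$ and $\gamma\in(0,1/2)$.

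**Theorem 4.3** (Lower Bound)**.** For every $R\ge2$ and every $\mathcal A$, there are a rank-one kernel satisfying Assumption 4.2 and a two-element class $\mathcal P\subset\mathcal H_R$ such that, for all $H\ge4$ and $K\ge1$,

$$\mathfrak R(\mathcal P,K)\ge c\min\big\{T,\ (HR\log|\mathcal A|)^{1/3}\,T^{2/3}\big\}.$$

This holds with a fixed known reward, even if the learner is told $P_1,\dots,P_H$.

*Proof.* The proof is in Appendix A.1. □

The construction has $m$ types of state. At each type, the action redistributes probability $\rho=R/m$ inside a region of its own. The baseline sends the remaining probability into the same region, but onto a hidden, finely interleaved set where the outcome is pure noise. The learner cannot separate informative transitions from noise, so each type needs about $\rho^{-2}$ visits. For $m\approx K^{1/3}$, the learner therefore loses about $K^{-1/3}$ in every episode.

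**Theorem 4.4** (Upper Bound)**.** Suppose that Assumption 4.2 holds and $\mathcal P\subset\mathcal H_R$. For any $p\in(0,1)$, Algorithm 1 can be tuned so that, under every baseline and every adversary, with probability at least $1-p$,

$$\mathrm{Regret}(T)\le C\,\big(H^8R\log(|\mathcal A|/p)\big)^{1/3}\,T^{2/3}\log^{2/(3\gamma)}(RT).$$

Here $C$ depends only on $\gamma$, $C_1$, and $C_2$.

*Proof.* The proof is in Appendix C. □

The transition densities in the hard instances grow with $T$. We leave open whether a fixed bound on the baseline density restores the $\sqrt T$ rate.

### 4.2 Neural Function Approximations

Let $\mathcal P=\{\mathrm{NN}(\cdot\,;w):\|w-w^0\|_2\le R\}$, where the network takes inputs $x=(s,a,y)$ and $R\ge 2$. Its tangent kernel is $\nabla_w\mathrm{NN}(x;w^0)^\top\nabla_w\mathrm{NN}(x';w^0)$. The next theorem has the hypotheses of [OPO, Theorem 4.7].

**Theorem 4.5.** Suppose that the tangent kernel satisfies Assumption 4.2, and that

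$$|\mathrm{NN}(x;w)-\nabla_w\mathrm{NN}(x;w^0)^\top(w-w^0)|\le1/(4K^{3/2}H)$$

for all $x$ and all $w$ in the ball. Then the conclusion of Theorem 4.4 holds for $\mathcal P$.

*Proof.* The proof is in Appendix C. □

We do not claim a matching lower bound for a particular architecture.

### 4.3 General Function Approximations

Without a baseline, [OPO, Theorem 4.12] gives $\widetilde O(\sqrt T)$ regret for every finite class of transition densities. With a baseline, learnability depends on the integrability of the action effects.

**Theorem 4.6** (Learnability)**.** Fix $H\ge4$. Let $\mathcal P$ be a finite class of transition densities, one of which does not depend on the action, and let $F=\max_{P\in\mathcal P}|f_P|$.

(i) If $\omega(\Lambda)\to0$ as $\Lambda\to\infty$, then $\mathfrak R(\mathcal P,K)=o(K)$.

(ii) Otherwise, there is $c_{\mathcal P}>0$ such that $\mathfrak R(\mathcal P,K)\ge c_{\mathcal P}K$ for every $K$.

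*Proof.* Part (i) is proved in Appendix C, and part (ii) in Appendix A.2. □

For an example of (ii), take $\mathcal S=(0,1]$ and $\mathcal A=\{0,1\}$. Let one member of $\mathcal P$ be the uniform density, and let the other be uniform on $(as/2,(a+1)s/2]$.

The rates between $T^{2/3}$ and $T$ also occur. For $q\in(1,\infty]$ and $R\ge1$, define

$$\varrho_q=\min\Big\{1,\ R^{\frac q{3q-2}}\big(K^{-1}\log|\mathcal A|\big)^{\frac{q-1}{3q-2}}\Big\}.$$

**Theorem 4.7** (Rates)**.** Consider the classes $\mathcal P=\{0,P\}$ with $\sup_{s,a}\|P(\cdot\,|\,s,a)\|_{L^q(\nu)}\le R$. Every such class satisfies

$$\mathfrak R(\mathcal P,K)\le CH^{10/3}K\varrho_q.$$

One such class satisfies $\mathfrak R(\mathcal P,K)\ge cHK\varrho_q$ for all $H\ge4$ and $K\ge1$, even if the learner is told $P_1,\dots,P_H$.

*Proof.* The upper bound is proved in Appendix C, and the lower bound in Appendix A.1. □

We now analyze Algorithm 1. The next three lemmas assume Condition 2.1 and $\alpha\le1/(8M)$, and are proved in Appendix B. Fix $\Lambda\ge1$ and $p\in(0,1)$, and write $L=\log(2|\mathcal A|/p)$.

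With the reward and bonuses used in round $t$ held fixed, let $V_h^t(s)$ be the mean of $Y_h$ when $\pi^t$ is run from state $s$ at step $h$. Define

$$Q_h^t=\bar r_h^{t-1}+\mathbb P_hV_{h+1}^t,$$

$$X_t=V_1^t(s_1)-V^{\pi^t,\bar r^{t-1}}+H\min\Big\{1,\sum_{h=1}^H\mathbb E_{\pi^t}\mathrm{TV}\big(\pi_h^t(\cdot\,|\,s_h),\pi_h^{t+1}(\cdot\,|\,s_h)\big)\Big\}.$$

The algorithm never computes these quantities. The variable $X_t$ is the cost of optimism plus the cost of evaluating rewards one round late.

**Lemma 4.8** (Regret Decomposition)**.** We have

$$\mathrm{Regret}(T)\le N\Big(2H+\sup_\pi\sum_{t=1}^J\sum_{h=1}^H\mathbb E_\pi\big[Q_h^t(s_h,a_h)-V_h^t(s_h)\big]+\sum_{t=1}^JX_t\Big).$$

**Lemma 4.9** (Policy Improvement)**.** With probability at least $1-p/2$, the supremum in Lemma 4.8 is at most $3H^2L/\alpha+137\alpha M^2HJ$.

**Lemma 4.10** (Policy Evaluation)**.** With probability at least $1-p/2$, we have $\sum_tX_t\le6H^2\bar bJ+3HL$, where

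$$\bar b=2M\big(2\epsilon\sqrt K+\omega(\Lambda)+2\Lambda d/n\big)+192\alpha M^2d.$$

**Theorem 4.11.** Suppose that Condition 2.1 holds. Let $\zeta=(H\Lambda d^2L/K)^{1/3}$, and run Algorithm 1 with $n=\lceil\Lambda d/\zeta\rceil$ and $\alpha=\zeta/(16Hd)$. With probability at least $1-p$,

$$\mathrm{Regret}(T)\le CH^3K\big(\zeta+\omega(\Lambda)+\epsilon\sqrt K\big).$$

The same bound holds for the expected regret if $L$ is replaced by $\log(2|\mathcal A|)$ throughout.

*Proof.* If $\zeta>1$, the claim follows from $\mathrm{Regret}(T)\le HK$. Otherwise $\alpha\le1/(8M)$, and the three lemmas give

$$\mathrm{Regret}(T)\le C\Big[\frac{nH^3L}\alpha+\alpha H^4dK+H^3K\Big(\frac{\Lambda d}n+\omega(\Lambda)+\epsilon\sqrt K\Big)\Big]. \tag{4.1}$$

Since $\Lambda d/\zeta\le n\le2\Lambda d/\zeta$, each term involving $n$ or $\alpha$ is $O(H^3K\zeta)$.

For fixed $n$ and $\alpha$, the bound (4.1) holds for every $p$ and is affine in $\log(1/p)$. Integrating over $p$ gives the bound in expectation. □

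## References

- [OPO] *Optimistic policy optimization with general function approximations.* Manuscript.
- M. Alharbi, M. Roozbehani, and M. Dahleh. Sample efficient reinforcement learning with partial dynamics knowledge. arXiv:2312.12558, 2023.
- P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 1983.
- A. Ayoub, Z. Jia, C. Szepesvári, M. Wang, and L. F. Yang. Model-based reinforcement learning with value-targeted regression. arXiv:2006.01107, 2020.
- R. Brafman and M. Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 2002.
- Q. Cai, Z. Yang, C. Jin, and Z. Wang. Provably efficient exploration in policy optimization. arXiv:1912.05830, 2019.
- E. Even-Dar, S. Kakade, and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 2009.
- K. Greenewald, A. Tewari, S. Murphy, and P. Klasnja. Action centered contextual bandits. *NeurIPS*, 2017.
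- J. He, D. Zhou, and Q. Gu. Near-optimal policy optimization algorithms for learning adversarial linear mixture MDPs. arXiv:2102.08940, 2021.
- H. Hu and D. Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.
- M. Kadec and A. Pełczyński. Bases, lacunary sequences and complemented subspaces in the spaces $L_p$. *Studia Mathematica*, 1962.
- A. Krishnamurthy, Z. S. Wu, and V. Syrgkanis. Semiparametric contextual bandits. arXiv:1803.04204, 2018.
- H. Liu, C.-Y. Wei, and J. Zimmert. Decision making in hybrid environments: A model aggregation approach. arXiv:2502.05974, 2025a.
- H. Liu, C.-Y. Wei, and J. Zimmert. An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882, 2025b.
- H. Luo, C.-Y. Wei, and C.-W. Lee. Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. arXiv:2107.08346, 2021.
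- S. Murphy. Optimal dynamic treatment regimes. *Journal of the Royal Statistical Society, Series B*, 2003.
- J. Robins. Optimal structural nested models for optimal sequential decisions. *Second Seattle Symposium in Biostatistics*, 2004.
- J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 1997.
- H. Rosenthal. On relatively disjoint families of measures, with some applications to Banach space theory. *Studia Mathematica*, 1970.

## A Proofs of the Lower Bounds

### A.1 Proof of Theorem 4.3 and the Lower Bound in Theorem 4.7

**The class.** Let $\mathcal S=[0,1)^2$ with Lebesgue measure, and write a next state as $y=(x,z)$. Let $D=\lfloor\log_2|\mathcal A|\rfloor$, and fix a surjection $a\mapsto(a^{(1)},\dots,a^{(D)})$ from $\mathcal A$ onto $\{\pm1\}^D$. Partition $\mathcal S$ into strips $\mathcal S_{m,j}$ of positive area, indexed by $m\ge1$ and $j\in[m]$.

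For each $m$, cut $[0,1)$ into $m$ equal intervals $I_{m,j}$, and cut each of these into $D$ equal intervals $I_{m,j,l}$. Let $\chi_{m,j,l}$ equal $1$ on the left half of $I_{m,j,l}$, $-1$ on its right half, and $0$ elsewhere. Set $\rho_m=Rm^{1/q-1}$ if this number is at most $1$, and $\rho_m=0$ otherwise. Define

$$P^\star(y\,|\,s,a)=m\rho_m\sum_{l=1}^Da^{(l)}\chi_{m,j,l}(x),\qquad s\in\mathcal S_{m,j}.$$

Its $L^q$ norm in $y$ is $m^{1-1/q}\rho_m\le R$. For Theorem 4.7, we take $\mathcal P=\{0,P^\star\}$.

For Theorem 4.3, take $q=\infty$, so that $P^\star$ has values in $\{0,\pm R\}$. Let

$$\phi=P^\star/R+\mathbf 1\{P^\star=0\}.$$

This function has values $\pm1$, so it has unit norm under the uniform distribution on $\mathcal S\times\mathcal A\times\mathcal S$. The kernel $\phi\otimes\phi$ satisfies Assumption 4.2 with $C_1=e$ and $C_2=1$, and $\{0,R\phi\}\subset\mathcal H_R$. The set $\{P^\star=0\}$ does not depend on the action. Hence $\{0,R\phi\}$ and $\{0,P^\star\}$ define the same environments in (2.1), and it suffices to treat the latter class.

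**The environments.** Choose

$$m=\Big\lceil\max\big\{R^{q/(q-1)},\ (2KR^2/D)^{q/(3q-2)}\big\}\Big\rceil,\qquad\rho=\rho_m.$$

The first entry of the maximum ensures that $\rho=Rm^{1/q-1}\le1$. The second gives

$$K\rho^2/(mD)\le1/2. \tag{A.1}$$

Since $m$ is at most twice the maximum, we also have $\rho\ge c\varrho_q$.

Draw $\theta$ uniformly from $\{\pm1\}^{m\times D}$. Independently, draw $\tau:[0,1)\to\{0,1\}$ as follows. Cut $[0,1)$ into $N_0$ equal cells. In each cell, a fair coin selects one half, and $\tau$ equals $1$ exactly on the selected halves. The transitions are the following.

1. At step 1, draw $j$ uniformly from $[m]$ and move to a uniform point of $\mathcal S_{m,j}$.
2. At step 2, from $s\in\mathcal S_{m,j}$, the next state has density
$$m\,\mathbf 1\{x\in I_{m,j}\}\big[\rho+2(1-\rho)(1-\tau(z))\big]+P^\star(y\,|\,s,a).$$
This function is nonnegative and integrates to one. On the unreachable strips, use the same formula with their own values of $m$ and $\rho_m$.
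3. At step 3, from $(x,z)$ with $x\in I_{m,j,l}$, draw a sign $o$ with mean $\tau(z)\theta_{j,l}\chi_{m,j,l}(x)$. Move to a uniform point of the upper half of $\mathcal S$ if $o=1$, and of the lower half otherwise.
4. At later steps, move to a uniform point of the current half.

The reward is $1$ in the upper half at steps $h\ge4$, and $0$ otherwise. Thus (2.1) holds with $P_2=P^\star$ and $P_h=0$ for $h\ne2$, whatever the values of $\theta$ and $\tau$.

Given $j$ and the action $a$ at step 2, integration yields

$$\mathbb E[o\,|\,j,a]=\frac\rho{2D}\sum_{l=1}^D\theta_{j,l}a^{(l)}.$$

The expected total reward is $(H-3)(1+\mathbb E[o\,|\,j,a])/2$. The loss of $a$ against the best action is therefore

$$\frac{(H-3)\rho}{2D}\,\big|\{l:a^{(l)}\ne\theta_{j,l}\}\big|. \tag{A.2}$$

**Hiding the baseline.** Consider an auxiliary experiment in which $\theta$ stays fixed but $\tau$ is redrawn in every episode. In both experiments, the cell containing the $z$-coordinate of $s_3$ is uniform, whatever the past, the action, and $\tau$. Given this cell, the episode depends on $\tau$ only through that cell's coin.

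By revealing each coin when it is first needed, we can couple the two experiments until some cell occurs twice. That event has probability at most $K^2/N_0$. Since (A.2) does not involve $\tau$, the expected regrets in the two experiments differ by at most $HK^3/N_0$.

**The information bound.** In the auxiliary experiment, condition on $\theta$, $j$, and $a$. With respect to the uniform distribution on $I_{m,j}\times[0,1)\times\{\pm1\}$, the observation $(x,z,o)$ has density

$$1-\rho+\rho\big(1+a^{(l)}\chi_{m,j,l}(x)\big)\big(1+o\,\theta_{j,l}\chi_{m,j,l}(x)/2\big),\qquad x\in I_{m,j,l}.$$

Flipping $\theta_{j,l}$ exchanges the values $1+2\rho$ and $1$ on two sets, each of measure $1/(4D)$, and changes nothing else. The resulting divergence is

$$\frac\rho{2D}\log(1+2\rho)\le\frac{\rho^2}D.$$

Type $j$ occurs with probability $1/m$ in each episode. By the chain rule and (A.1), flipping $\theta_{j,l}$ changes the law of the whole interaction by a divergence of at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

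Now average over $\theta$. In every episode, and for every $(j,l)$, the learner's policy at a uniform state of $\mathcal S_{m,j}$ chooses $a^{(l)}\ne\theta_{j,l}$ with probability at least $1/4$. By (A.2), the expected regret in the auxiliary experiment is at least $(H-3)\rho K/8$. Letting $N_0\to\infty$ gives

$$\mathfrak R(\mathcal P,K)\ge(H-3)\rho K/8\ge cHK\varrho_q.$$

The case $q=\infty$ is Theorem 4.3. □

### A.2 Proof of Theorem 4.6(ii)

Since $\mathcal P$ is finite, there are $P\in\mathcal P$ and $\delta\in(0,1/2)$ such that

$$\sup_u\int\big(|f_P(u,y)|-\Lambda\big)_+\,\nu(\mathrm dy)>4\delta\quad\text{for every }\Lambda.$$

Each function $f_P(u,\cdot)$ has integral zero and $L^1$ norm at most $2$.

**Disjoint sets.** We choose triples $u_j=(x_j,a_j,a_j')$ inductively and write $f_j=f_P(u_j,\cdot)$. First choose $\Lambda_j$ so large that $\int_E|f_i|\le\delta2^{-j}$ whenever $i<j$ and $\nu(E)\le2/\Lambda_j$. Then choose $u_j$ such that

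$$\int_{E_j'}|f_j|>4\delta,\qquad\text{where }E_j'=\{|f_j|>\Lambda_j\}.$$

Markov's inequality gives $\nu(E_j')\le2/\Lambda_j$. Hence the triples are distinct, and the disjoint sets $E_j=E_j'\setminus\bigcup_{i>j}E_i'$ satisfy $\int_{E_j}|f_j|\ge3\delta$. As $\mathcal A$ is finite, we may pass to a subsequence in which the states $x_j$ are distinct.

Let $m=2K$, and let $\mathcal J$ be a uniformly random subset of $[N_0]$ of size $m$. Then

$$\mathbb E\sum_{j\in\mathcal J}\sum_{i\in\mathcal J\setminus\{j\}}\int_{E_i}|f_j|\le\frac{2m(m-1)}{N_0-1}.$$

Taking $N_0$ large, we can fix a set $\mathcal J$ for which the double sum is at most $\delta$.

**The environments.** Draw independent fair signs $\theta_j$ for $j\in\mathcal J$. Step 1 moves to a uniform element of $\{x_j:j\in\mathcal J\}$, and step 2 uses $P$. Step 3 moves to one of two states, called good and bad. From $y\in E_j$ with $j\in\mathcal J$, the good state has probability $(1+\theta_j\operatorname{sign}f_j(y))/2$. From any other $y$, it has probability $1/2$. Later steps leave the state unchanged. All steps except step 2 are action-independent, so (2.1) holds.

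At step 2, the actions $a_j$ and $a_j'$ earn reward $1$ at $x_j$. At step 4, the good state earns $1/2$. All other rewards are zero. At $x_j$, the value of $a_j$ minus that of $a_j'$ is

$$\frac14\sum_{i\in\mathcal J}\theta_i\int_{E_i}f_j\operatorname{sign}f_i.$$

This difference has sign $\theta_j$ and magnitude at least $\delta/2$. Every other action loses at least $1/2$.

An episode reveals at most one sign, and the unrevealed signs remain independent and fair. In each episode, at least half of the states $x_j$ therefore have an unrevealed sign. At each of these states, the learner chooses a suboptimal action with probability at least $1/2$. The expected regret is at least $\delta K/8$. □

## B Proofs of Lemmas 4.8–4.10

Write $\mathbb E_{t-1}$ for expectation given everything up to the end of round $t-1$. Under this conditioning, $\pi^t$ and $\bar r^{t-1}$ are fixed, and the trajectories of round $t$ are independent. Define

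$$A_h^t(s,a)=Q_h^t(s,a)-\mathbb E_{a'}Q_h^t(s,a'),\qquad\delta_h^t(s)=V_h^t(s)-\mathbb E_{a'}Q_h^t(s,a').$$

We have $0\le Q_h^t\le2(H-h)+1$, so $|A_h^t|\le M$. By (3.4), if $b_h^t(s)\le1$ then $\delta_h^t(s)=b_h^t(s)$. Otherwise $V_h^t(s)=2(H-h+1)\ge\max_aQ_h^t(s,a)$. In both cases,

$$0\le\delta_h^t(s)\le Mb_h^t(s). \tag{B.1}$$

For every policy $\pi$, telescoping along its trajectory gives

$$V^{\pi,\bar r^{t-1}}-V_1^t(s_1)=\sum_{h=1}^H\mathbb E_\pi\big[Q_h^t(s_h,a_h)-V_h^t(s_h)\big]. \tag{B.2}$$

### B.1 Proof of Lemma 4.8

The last round and the leftover episodes contribute at most $2NH$. For $t<J$, round $t$ contributes $N(V^{\pi,\bar r^t}-V^{\pi^t,\bar r^t})$ against a policy $\pi$.

Replace $\pi^t$ by $\pi^{t+1}$ in this expression. By coupling the two policies until their actions first differ, the value changes by at most the last term in the definition of $X_t$. Shift the index by one, using $\bar r^0=0$. What remains is $N\sum_{t=1}^J(V^{\pi,\bar r^{t-1}}-V^{\pi^t,\bar r^{t-1}})$. Adding and subtracting $V_1^t(s_1)$ and applying (B.2) proves the lemma. □

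### B.2 A One-Round Inequality

**Lemma B.1.** For every $t$, $h$, $s$, and $a$, the variable

$$W_h^t(s,a)=\exp\big\{\alpha\big(Q_h^t(s,a)-V_h^t(s)\big)\big\}\,\frac{\pi_h^t(a\,|\,s)}{\pi_h^{t+1}(a\,|\,s)}$$

satisfies $\mathbb E_{t-1}W_h^t(s,a)\le1+137\alpha^2M^2$.

*Proof.* Fix $t$, $h$, and $s$, and omit them from the notation. Let $\mathcal G$ be generated by the past rounds, the trajectories and auxiliary draws of the other groups, the list $U$, and $y_{2n+1},\dots,y_{3n}$. All bonuses are $\mathcal G$-measurable, and hence so are $Q$, $V$, and $A$. The same holds for $e$, $\widehat v$, and $\Gamma$.

Given $\mathcal G$, the triples $(\sigma_i,y_i,Y_{h+1}^i)$ for $i\le2n$ are independent. Given also $\sigma_i$ and $y_i$, the return $Y_{h+1}^i$ has mean $V_{h+1}(y_i)$.

**Bias.** Write $f=f_{P_h}$ and $g_i=g_i(u,y\,|\,U)$. By (3.2),

$$\sum_{i=1}^{2n}\mathbb E[Z_i\,|\,\mathcal G]=\mathbb E_{a'}\int V_{h+1}(y)\sum_{i=1}^{2n}g_if(u_i,y)\,\nu(\mathrm dy).$$

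If $\ell(u,y\,|\,U)<1$, Condition 2.1 gives

$$\Big|f(u,y)-\sum_ig_if(u_i,y)\Big|\le\epsilon(1+\sqrt{2n})\le2\epsilon\sqrt K.$$

If $\ell(u,y\,|\,U)=1$, then $g=0$ and the left side is at most $F(u,y)$. On the other hand, (2.1) gives

$$A(a)=r_h(s,a)-\mathbb E_{a'}r_h(s,a')+\mathbb E_{a'}\int V_{h+1}(y)f(u,y)\,\nu(\mathrm dy).$$

Therefore

$$\big|\mathbb E[\widehat A(a)\,|\,\mathcal G]-A(a)\big|\le e(a). \tag{B.3}$$

**Variance.** Let $U^{-i}$ be the one of $U^1,U^2$ that does not contain index $i$. Define

$$v_i=\mathbb E\big[\mathbb E_{a'}\ell(u,y_i\,|\,U^{-i})\,\big|\,\mathcal G\big],\qquad v(a)=\sum_{i=1}^{2n}v_i.$$

Since $g_i^2\le\ell(\cdot\,|\,U)\le\ell(\cdot\,|\,U^{-i})$, we have $|Z_i|\le2M$ and $\sum_i\mathbb E[Z_i^2\,|\,\mathcal G]\le4M^2v(a)$.

We next compare $v(a)$ with its estimate $\widehat v(a)$. Condition only on the past rounds and $U^2$. Each of $v_1,\dots,v_n$ is then a function of its own triple $u_i$. These variables and the $n$ variables $\mathbb E_{a'}\ell(u,y_i\,|\,U^2)$ with $i>2n$ are independent, lie in $[0,1]$, and share a mean $\mu$. Call the two sums $S$ and $\widehat S$. Convexity of the exponential gives

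$$\mathbb E\,e^{(S-3\widehat S)/2}\le\exp\big\{n\mu\,(e^{1/2}+e^{-3/2}-2)\big\}\le1.$$

The same bound holds with the halves exchanged. By Cauchy–Schwarz, $\mathbb E_{t-1}e^{(v(a)-3\widehat v(a))/4}\le1$. Thus the excess $x(a)=(v(a)-3\widehat v(a))_+$ satisfies

$$\mathbb E_{t-1}e^{x(a)/4}\le2. \tag{B.4}$$

**Exponential moments.** We have $|2\alpha Z_i|\le1/2$, and $e^z\le1+z+z^2$ for $|z|\le1$. Conditional independence and (B.3) give

$$\mathbb E\big[e^{\pm2\alpha(\widehat A(a)-A(a))}\,\big|\,\mathcal G\big]\le e^{2\alpha e(a)+16\alpha^2M^2v(a)}\le e^{2\alpha\Gamma(a)+16\alpha^2M^2x(a)}.$$

Let $\Gamma'=\min\{\Gamma,M\}$. On the $\mathcal G$-measurable event $\{b\le1\}$, it follows that

$$
\begin{aligned}
\mathbb E\big[e^{-2\alpha(G(a)-A(a))}\,\big|\,\mathcal G\big]&\le e^{16\alpha^2M^2x(a)},\\
\mathbb E\big[e^{2\alpha(G(a)-A(a))}\,\big|\,\mathcal G\big]&\le e^{4\alpha\Gamma'(a)+16\alpha^2M^2x(a)}.
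\end{aligned}\tag{B.5}
$$

When $\Gamma(a)>M$, these bounds hold because $0\le G(a)-A(a)\le2M$.

**The policy ratio.** On $\{b\le1\}$, the update (3.1) gives

$$W(a)=\mathbb E_{a'}\big[e^{\alpha(A(a')-b)}\,e^{\alpha(G(a')-A(a'))}\,e^{-\alpha(G(a)-A(a))}\big].$$

By Cauchy–Schwarz and (B.5), $\mathbb E[W(a)\,|\,\mathcal G]\le\mathbb E_{a'}e^{z(a')+w(a')}$, where

$$z(a')=\alpha\big(A(a')+2\Gamma'(a')-b\big),\qquad w(a')=8\alpha^2M^2\big(x(a)+x(a')\big).$$

The definition of $b$ gives $\mathbb E_{a'}z(a')=0$. Also $|z|\le3\alpha M\le3/8$ and $w\ge0$, so $e^{z+w}\le1+z+z^2+2(e^w-1)$. Hence

$$\mathbb E[W(a)\,|\,\mathcal G]\le1+9\alpha^2M^2+2\,\mathbb E_{a'}\big(e^{w(a')}-1\big). \tag{B.6}$$

On $\{b>1\}$, the policy at $s$ is unchanged and $Q\le V$. Then $W(a)\le1$, so (B.6) holds there too.

Finally, let $\kappa=64\alpha^2M^2\le1$. By (B.4) and Cauchy–Schwarz, $\mathbb E_{t-1}e^{(x(a)+x(a'))/8}\le2$. Jensen's inequality then gives $\mathbb E_{t-1}e^{w(a')}\le2^\kappa\le1+\kappa$. Taking expectations in (B.6) completes the proof. □

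### B.3 Proof of Lemma 4.9

Let $S_h(s,a)=\sum_t(Q_h^t(s,a)-V_h^t(s))$. The policy ratios telescope, so $\prod_tW_h^t(s,a)\ge e^{\alpha S_h(s,a)}/|\mathcal A|$. Lemma B.1 gives

$$\mathbb E\,e^{\alpha S_h(s,a)}\le|\mathcal A|\,e^{137\alpha^2M^2J}.$$

By Fubini's theorem and Markov's inequality, with probability at least $1-p/2$,

$$\sum_{h=1}^H\mathbb E_{\pi^1}e^{\alpha S_h(s_h,a_h)}\le(2H/p)\,|\mathcal A|\,e^{137\alpha^2M^2J}.$$

The trajectory law of any policy is at most $|\mathcal A|^H$ times that of the uniform policy $\pi^1$. On the event above, Jensen's inequality therefore gives, simultaneously for all $\pi$ and $h$,

$$\alpha\,\mathbb E_\pi S_h(s_h,a_h)\le(H+1)\log|\mathcal A|+\log(2H/p)+137\alpha^2M^2J.$$

The first two terms total at most $3HL$. Summing over $h$ proves the lemma. □

### B.4 Proof of Lemma 4.10

**The average bonus.** Fix $y$ and any list of $n+1$ triples. Let $\Psi$ be the matrix with rows $\psi_j=\psi(u_j,y)$, and let $\Pi$ be the orthogonal projection onto its column space. Then

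$$(1-\Pi_{jj})\psi_j=\sum_{i\ne j}\Pi_{ji}\psi_i,\qquad\sum_{i\ne j}\Pi_{ji}^2=\Pi_{jj}(1-\Pi_{jj}).$$

If $\Pi_{jj}<1/2$, this expresses $\psi_j$ through the other rows with squared coefficient norm at most $2\Pi_{jj}$. If $\Pi_{jj}\ge1/2$, we use $\ell\le1$. Hence

$$\sum_j\ell\big(u_j,y\,|\,(u_i)_{i\ne j}\big)\le2\operatorname{tr}\Pi\le2d.$$

Now draw a fresh triple $u$ at step $h$ under $\pi^t$. It is exchangeable with the entries of $U^1$, and also with those of $U^2$. For each fixed $y$, the means of $\ell(u,y\,|\,U^1)$, $\ell(u,y\,|\,U^2)$, and $\ell(u,y\,|\,U)$ are therefore at most $2d/n$.

The states $y_i$ with $i>2n$ are independent of $(u,U)$, so the mean of $\widehat v_h$ is at most $4d$. Using $F\ell\le\Lambda\ell+(F-\Lambda)_+$ in (3.3), we obtain

$$\mathbb E_{t-1}\mathbb E_{\pi^t}b_h^t(s_h)\le\bar b. \tag{B.7}$$

**The cost of optimism.** By (B.2) with $\pi=\pi^t$,

$$V_1^t(s_1)-V^{\pi^t,\bar r^{t-1}}=\sum_h\mathbb E_{\pi^t}\delta_h^t(s_h).$$

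This quantity lies in $[0,2H]$. By (B.1) and (B.7), its conditional mean is at most $2H^2\bar b$.

**The cost of the delay.** Write $\mathrm{KL}(s)=D_{\rm KL}(\pi_h^t(\cdot\,|\,s)\,\|\,\pi_h^{t+1}(\cdot\,|\,s))$. The average of $\log W_h^t(s,a)$ over $a\sim\pi_h^t(\cdot\,|\,s)$ equals $\mathrm{KL}(s)-\alpha\delta_h^t(s)$. Jensen's inequality, Lemma B.1, (B.1), and (B.7) give

$$\mathbb E_{t-1}\mathbb E_{\pi^t}\mathrm{KL}(s_h)\le137\alpha^2M^2+\alpha M\bar b.$$

By Pinsker's inequality,

$$\mathrm{TV}\le\sqrt{\mathrm{KL}/2}\le\alpha M+\frac{\mathrm{KL}}{8\alpha M}.$$

The mean total variation at step $h$ is thus at most $19\alpha M+\bar b/8\le\bar b$. The last term of $X_t$ therefore has conditional mean at most $H^2\bar b$.

**Concentration.** We have shown that $0\le X_t\le3H$ and $\mathbb E_{t-1}X_t\le3H^2\bar b$. Since $e^z\le1+2z$ on $[0,1]$,

$$\mathbb E\exp\Big\{\sum_t\frac{X_t-6H^2\bar b}{3H}\Big\}\le1.$$

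Markov's inequality proves the lemma. □

## C Proofs of the Remaining Upper Bounds

In each case, we verify Condition 2.1 and apply Theorem 4.11.

**Theorem 4.4.** Every $P\in\mathcal H_R$ has the form $\sum_jc_j\sqrt{\lambda_j}\phi_j$ with $\|c\|_2\le R$, and satisfies $|P|\le R$. For $j\le d$, take

$$\psi_j(u,y)=\sqrt{\lambda_j}\big(\phi_j(s,a,y)-\phi_j(s,a',y)\big).$$

By Cauchy–Schwarz, the approximation error is at most $2R(\sum_{j>d}\lambda_j)^{1/2}$. Moreover,

$$\sum_{j>d}\lambda_j\le C_1e^{-C_2d^\gamma/2}\sum_{j\ge1}e^{-C_2j^\gamma/2}.$$

Thus Condition 2.1 holds with $\epsilon=1/K$ and some $d\le C\log^{1/\gamma}(RK)$, where $C$ depends on $\gamma$, $C_1$, and $C_2$. Take $F=\Lambda=2R$, so that $\omega(\Lambda)=0$ and $\epsilon\sqrt K\le\zeta$. Theorem 4.11 with $K=T/H$ gives the claim. □

**Theorem 4.5.** The linearization of each network in $\mathcal P$ lies in the ball $\mathcal H_R$ of the tangent kernel. The preceding features therefore satisfy Condition 2.1 with $\epsilon=2/K$ and $F=\Lambda=2R+1$. Only the constants change. □

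**Theorem 4.6(i).** Take $\psi=(f_P)_{P\in\mathcal P}$, $d=|\mathcal P|$, $\epsilon=0$, and $\Lambda=\sqrt K$. For fixed $H$, $\mathcal A$, and $\mathcal P$, Theorem 4.11 gives

$$\mathfrak R(\mathcal P,K)=O\big(K^{5/6}+K\omega(\sqrt K)\big)=o(K).\qquad\square$$

**Upper bound in Theorem 4.7.** If $\varrho_q=1$, the claim follows from $\mathfrak R(\mathcal P,K)\le HK$. Otherwise $K\ge\log|\mathcal A|$. Take $\psi=f_P$, $d=1$, $\epsilon=0$, $F=|f_P|$, and

$$\Lambda=\frac{2\varrho_q^3K}{\log|\mathcal A|}=2R^{\frac{3q}{3q-2}}\Big(\frac K{\log|\mathcal A|}\Big)^{\frac1{3q-2}}\ge1.$$

For $q<\infty$, the bound $\|F(u,\cdot)\|_{L^q}\le2R$ gives

$$\omega(\Lambda)\le(2R)^q\Lambda^{1-q}=2\varrho_q.$$

For $q=\infty$, we have $\Lambda=2R$ and $\omega(\Lambda)=0$. In both cases $\zeta\le CH^{1/3}\varrho_q$, and the expectation bound of Theorem 4.11 completes the proof. □
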